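# Jointly Scheduled Time Scales and Edge Weights Give Polylogarithmic Gain for Edge Consensus on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the edge agreement protocol, with the disturbance model of Farhat, Abou Jaoude and Hudoba de Badyn, when the time scales and edge weights may vary in time within fixed, nondegenerate, positive intervals. On a path of $n$ agents, the best constant design has $\mathcal H_\infty$-norm of order $n$. We show that scheduling only the weights, or only the time scales, cannot improve on it. We then construct a periodic schedule of both, within the same intervals, whose $\mathcal L_2$-induced gain is $O(\ln^6 n)$. Conversely, every schedule on the path has gain $\Omega(\ln n/\ln\ln n)$. The optimal gain on paths is therefore $(\ln n)^{\Theta(1)}$.

## 1. INTRODUCTION

Formations and sensor networks often have to regulate the differences between neighboring agents using relative measurements alone. Edge consensus takes these differences as its state, and its $\mathcal H_2$ and $\mathcal H_\infty$ performance was analyzed in [2]. The $\mathcal H_2$ theory was extended to weighted, time-scaled networks in [3].

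Farhat, Abou Jaoude and Hudoba de Badyn [1] developed the corresponding $\mathcal H_\infty$ theory. They showed that, under homogeneous bounds, the fastest time scales and the largest weights form an optimal constant design. On a path, even this design amplifies disturbances by a factor proportional to the number of agents. One-dimensional networks are known to scale poorly in other measures as well [4].

The established remedy is constant asymmetric feedback. It improves the coherence [5], stability margin [6], and disturbance scaling [7] of vehicle strings. We know of no earlier design with bounded, linear, nearest-neighbor relative feedback that makes the gain studied here grow more slowly than a power of $n$.

The formation example in [1] updates both the time scales and the weights while the network runs. This raises the question of how far such updates can improve on the constant optimum when the disturbance is chosen with full knowledge of the schedule. We keep the disturbance model of [1] and homogeneous bounds on the parameters. Our contributions are:

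1. On every connected graph, varying only one of the two families of parameters gives no improvement (Proposition 1).
2. On the path, every schedule has gain $\Omega(\ln n/\ln\ln n)$ (Theorem 1).
3. On the path, a periodic schedule of both families has gain $O(\ln^6 n)$, however narrow the two nondegenerate intervals are (Theorem 2).

Several ideas come from earlier work. Time-dependent conductances can create a drift [8], and we realize this by vibrational averaging [9]. Our nested construction is inspired by the fractal homogenization of Armstrong and Vicol [10]. They treat incompressible flows in dimension at least two, and remark that compression gives an easy way to dissipate an initial condition. An induced-gain bound requires more, because compression also amplifies both the disturbance and the output. The proofs also use weighted quadratic Lyapunov functions as in [11], Bernstein's method for gradient estimates, and an oscillation argument from planar elliptic regularity (compare [12]).

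Notation is fixed in §2, and the scheduled protocol is described in §3. The lower bounds and synthesis tools are in §4. The schedule is constructed in §5, and §6 concludes.

## 2. NOTATION AND PRELIMINARIES

For a connected graph, $D$ is the incidence matrix and $\lambda_2$ is the smallest positive eigenvalue of $DD^T$. The diagonal matrices $E$ and $W$ contain the time scales $\epsilon_i$ and the weights $w_i$. On the path, edge $i$ joins nodes $i$ and $i+1$, and $\lambda_2=4\sin^2(\pi/2n)$.

The Euclidean and spectral norms are written $|\cdot|$, and $\|\cdot\|$ is the $\mathcal L_2$-norm over the time interval under discussion. The vector of consecutive differences of $X$ is $\nabla X$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

We use two classical inequalities. If $H\ge0$ and $|H''|\le c$ on $\mathbb R$, then Taylor's formula gives Glaeser's inequality
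$$H'^2\le 2cH. \tag{1}$$
For positive definite $S_1,S_2$, Heinz's inequality states that
$$|S_1^{1/2}XS_2^{1/2}|^2\le |S_1X|\,|XS_2|. \tag{2}$$
Indeed, the left side is the spectral radius of $(XS_2)^TS_1X$.

## 3. SCHEDULED EDGE CONSENSUS

Fix $\sigma_w>0$, $\sigma_v\ge0$, $0<\epsilon_{\min}<\epsilon_{\max}$, and $0<w_{\min}<w_{\max}$. We call these six numbers the *data*. A *schedule* is a measurable pair $(E(t),W(t))$ with diagonal entries in $[\epsilon_{\min},\epsilon_{\max}]$ and $[w_{\min},w_{\max}]$, respectively. In node coordinates, the model of [1] under its Assumption 1 is
$$E\dot x=-DWD^Tx+\sigma_wE^{1/2}\hat w-\sigma_vDW^{1/2}\hat v,\qquad z=D^Tx. \tag{3}$$

Let $\gamma(E,W)$ be the $\mathcal L_2$-induced gain from $(\hat w,\hat v)$ to $z$, with $x(0)=0$. For constant parameters, this is the $\mathcal H_\infty$-norm. By [1, Corollary 1, Theorem 3, Proposition 2], its minimum over constant parameters is given by
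$$\gamma_{\rm const}^2=\frac{\sigma_w^2\epsilon_{\min}}{w_{\max}^2\lambda_2}+\frac{\sigma_v^2}{w_{\max}}.$$
On the path, $\gamma_{\rm const}=\Theta(n)$.

We also consider a system with directed gains $a_i(t),b_i(t)\ge0$, on a path or a ring:
$$\dot x=\mathcal Ax+f,\qquad (\mathcal Ax)_i=a_iz_i-b_{i-1}z_{i-1},\qquad z_i=x_{i+1}-x_i. \tag{4}$$
Its gain from $f$ to $z$ is denoted by $G(a,b)$. A solution with $f=0$ is called *free*. The *dual* equation, solved backward in time, is
$$\dot y=-\mathcal Ly,\qquad (\mathcal Ly)_i=b_i\eta_{i+1}-a_i\eta_i,\qquad \eta_i=y_i-y_{i-1}.$$
On the path, $z_0=z_n=0$, and $y_0,y_n$ are held fixed.

For a free solution $x$ and a dual solution $y$, differentiation gives $\dot z=\mathcal L^Tz$, $\dot\eta=-\mathcal A^T\eta$, and
$$\frac{d}{dt}\sum_i\eta_ix_i^2=-\sum_i(a_i\eta_i+b_i\eta_{i+1})z_i^2. \tag{5}$$
On the ring, we also have
$$\frac{d}{dt}\sum_i z_iy_i^2=\sum_i z_i(a_i\eta_i^2+b_i\eta_{i+1}^2). \tag{6}$$
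On the ring, (5) requires only the differences of $y$ to be periodic in $i$. The same holds for $x$ in (6).

## 4. MAIN RESULTS

### 4.1. Scheduling One Family of Parameters

**Proposition 1.** *On any connected graph, if $E$ or $W$ is constant in time, then $\gamma(E,W)\ge\gamma_{\rm const}$.*

*Proof.* Let $\psi$ be a unit eigenvector of $DD^T$ for $\lambda_2$. Apply the inputs
$$\hat w=\sigma_w\epsilon_{\min}E^{-1/2}\psi,\qquad \hat v=-\sigma_vW^{1/2}D^T\psi.$$
The forcing in (3) is then $f=\sigma_w^2\epsilon_{\min}\psi+\sigma_v^2DWD^T\psi$. It satisfies $\mathbf 1^Tf=0$ and $|\hat w|^2+|\hat v|^2\le\psi^Tf$. We claim that, as $T\to\infty$,
$$\int_0^T\psi^Tf\,dt=\int_0^T(WD^T\psi)^Tz\,dt+O(1).$$

If $E$ is constant, then $\mathbf 1^TEx=0$, and the Lyapunov function $x^TEx$ shows that $x$ is bounded. The claim follows by integrating $\psi^TE\dot x$. If $W$ is constant, choose $x_*$ with $DWD^Tx_*=f$. Then $|W^{1/2}D^T(x-x_*)|^2$ decays exponentially, which again gives the claim.

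Let $q\in[w_{\min}\lambda_2,w_{\max}\lambda_2]$ be the mean of $|W^{1/2}D^T\psi|^2$ on $[0,T]$. The mean of $\psi^Tf$ is $p=\sigma_w^2\epsilon_{\min}+\sigma_v^2q$. By Cauchy–Schwarz, $p\le\gamma\sqrt{w_{\max}qp}+o(1)$. Since $p/(w_{\max}q)\ge\gamma_{\rm const}^2$, the result follows. ∎

### 4.2. A Lower Bound for All Schedules

Consider (4) on the path with $0\le a_i,b_i\le1$. Suppose that $G=\max\{1,G(a,b)\}$ is finite. On any interval $[t_1,t_2]\subset[0,\infty)$, Lipschitz functions $X$ and $Y$ satisfy
$$\|\nabla X\|\le G\|\dot X-\mathcal AX\|,\qquad \|\nabla Y\|\le G\|\dot Y+\mathcal LY\|, \tag{7}$$
provided that $X(t_1)=0$, $Y(t_2)=0$, and $Y_0=Y_n=0$.

The first inequality is the gain bound. For the second, let $z$ be the zero-state response to an arbitrary $f$. Integration by parts gives
$$\Big|\int f^T\nabla Y\Big|=\Big|\int z^T(\dot Y+\mathcal LY)\Big|\le G\|f\|\,\|\dot Y+\mathcal LY\|.$$

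The next lemma shows that a small gain forces solutions to be regular.

**Lemma 1.** *Let $M\ge16$ be an integer. Suppose that the rectangle $t_0-M\le t\le t_0$, $|i-i_0|\le M+1$ lies in $t\ge0$, $1\le i<n$. Then every free solution with values in $[0,1]$ satisfies*
$$|x_{i_0+1}(t_0)-x_{i_0}(t_0)|\lesssim GM^{-c/G},$$
*where $c>0$ is absolute. The same holds for dual solutions, with the time interval $[t_0,t_0+M]$.*

*Proof.* Move $(t_0,i_0)$ to the origin and subtract a constant, so that $x_0(0)=0$ and $|x_i|\le1$. Put $d=\max\{|t|,|i|\}$. Within the rectangle, let $O_k$ be the maximum of $|x_i(t)|$ on $d\le k$. Let $I_k$ be the integral over $t$, summed over $i$, of $z_i^2$ on $k-1\le d\le k+1$.

For $1\le k<M$ and $\tau\in[k,k+1]$, apply the maximum principle on $[-\tau,0]\times\{|i|\le k\}$. It bounds $O_k$ by the oscillation of $x$ on the bottom and the two sides. Hence
$$O_k\le\sum_{i=-k}^{k-1}|z_i(-\tau)|+\int_{-\tau}^0(|\dot x_k|+|\dot x_{-k}|)\,dt.$$
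We have $|\dot x_i|\le|z_i|+|z_{i-1}|$. Averaging over $\tau$ and applying Cauchy–Schwarz gives $O_k^2\lesssim kI_k$.

For $0<\alpha\le1$, set $\chi=(1+d)^{-\alpha}\min\{1,(2-2d/M)_+\}$ and $X=\chi x$. Then
$$(\dot X-\mathcal AX)_i=\dot\chi_ix_i-a_i(\chi_{i+1}-\chi_i)x_{i+1}-b_{i-1}(\chi_{i-1}-\chi_i)x_{i-1}.$$
The shell $k-1\le d\le k$ has measure $O(k)$. On it, $\dot\chi$ and the differences of $\chi$ are $O(\alpha k^{-1-\alpha}+M^{-1-\alpha})$. Apply (7), using $O_{k+1}^2\lesssim kI_{k+1}$ for the first of these terms when $k\le M/2-2$, and $O_{k+1}\le1$ otherwise. This yields
$$\|\chi z\|^2\lesssim G^2\alpha^2\sum_{k\le M/2-2}k^{-2\alpha}I_{k+1}+G^2M^{-2\alpha}\lesssim G^2\alpha^2\|\chi z\|^2+G^2M^{-2\alpha}.$$

Take $\alpha=c/G$, with $c$ small enough to absorb the first term. Then $O_1^2\lesssim I_1\lesssim\|\chi z\|^2\lesssim G^2M^{-2\alpha}$. The time-reversed dual equation has the same form and satisfies the same inequality (7). ∎

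**Theorem 1.** *For all sufficiently large $n$, every schedule on the path of $n$ agents satisfies*
$$\gamma(E,W)\ge c\,\frac{\ln n}{\ln\ln n},$$
*where $c>0$ depends only on the data.*

*Proof.* System (3) is an instance of (4), with $a_i=w_i/\epsilon_i$ and $b_i=w_i/\epsilon_{i+1}$. Every $f$ is produced by $\hat w=E^{1/2}f/\sigma_w$. After rescaling time, it therefore suffices to bound $G$ from below when $0\le a_i,b_i\le1$.

Put $\tau=n/100$ and $i_*=\lfloor n/2\rfloor$. Let $x$ be the free solution with $x_i(0)=1_{\{i>i_*\}}$, and compare it with
$$x_i^0(t)=\min\{1,(i-i_*)_+/(1+t)\}.$$
Both $\dot x^0$ and $\nabla x^0$ have $O(1+t)$ nonzero entries, each of size $O(1/(1+t))$. Applying (7) to $x-x^0$ on $[0,\tau]$ gives $\|z\|\lesssim G\sqrt{\ln n}$.

The transition matrices are those of nearest-neighbor walks with jump rate at most two. Such a walk makes $n/10$ jumps by time $\tau$ with probability $e^{-\Omega(n)}$. Thus $z_i(t)$ is exponentially small for $i\notin[n/4,3n/4]$. Also, $x(\tau)$ is exponentially close to $0$ near $i=0.39n$ and to $1$ near $i=0.61n$.

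By Lemma 1, $|z_i(t)|\le\omega:=CGn^{-c/G}$ for $t\in[\tau/2,\tau]$ and $i\in[n/5,4n/5]$. Suppose first that $\omega\le1/2$. Then $x_j(\tau)\in[1/4,3/4]$ for some $j\in[0.38n,0.62n]$.

Let $y$ be the dual solution with $y_i(\tau)=1_{\{i\ge j\}}$. Its differences $\eta(t)$ form a probability vector. The same arguments in reversed time give $\|\eta\|\lesssim G\sqrt{\ln n}$, and $\eta_i(t)\le\omega$ for $t\le\tau/2$ and $i\in[n/5,4n/5]$.

The sum $\sum_i\eta_ix_i$ is conserved, and $x(0)$ has entries in $\{0,1\}$. Hence $\sum_i\eta_ix_i^2$ falls from $x_j(\tau)$ to $x_j(\tau)^2$. Using (5) and splitting the integral at $\tau/2$, we get
$$\frac3{16}\le\int_0^\tau\sum_i(\eta_i+\eta_{i+1})z_i^2\,dt\lesssim\omega\big(\|z\|^2+\|z\|\|\eta\|\big)+o(1).$$
Therefore $n^{c/G}\lesssim G^3\ln n$. This also holds if $\omega>1/2$. Either $G>\ln n$, or taking logarithms gives $G\gtrsim\ln n/\ln\ln n$. ∎

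### 4.3. Synthesis of Time Scales and Edge Weights

Joint scheduling can imitate all directed gains close to one.

**Lemma 2.** *There are $\delta_0,c,C>0$, depending only on the data, with the following property. Suppose that $a_i,b_i\in[1-\delta_0,1+\delta_0]$ have period $T\ge1$, and that $G(a,b)\le G$ on the path, where $G\ge1$. Then some periodic, piecewise constant schedule has $\gamma\le CG$. Its switching instants are at least $c/G$ apart.*

*Proof.* Constants in this proof depend on the data. Write the range of $1/\epsilon_i$ as $[e_0(1-\alpha),e_0(1+\alpha)]$, and let $w_0$ be the midpoint of the weight interval. Rescale time so that $e_0w_0=1$.

Divide the period into intervals of equal length $h$. On each interval, let $\bar a_i,\bar b_i$ be the means of the gains. Let $\varsigma$ equal $1$ on its first half and $-1$ on its second half. Set
$$\frac1{\epsilon_i}=e_0\big(1+(-1)^i\alpha\varsigma\big),\qquad w_i=w_0\Big(\frac{\bar a_i+\bar b_i}2+(-1)^i\varsigma\,\frac{\bar a_i-\bar b_i}{2\alpha}\Big).$$
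These values are admissible when $\delta_0$ is small. The means of $w_i/\epsilon_i$ and $w_i/\epsilon_{i+1}$ are $\bar a_i$ and $\bar b_i$.

Write (3) as $\dot x=Ax+f$, where $|f|\le C|(\hat w,\hat v)|$. The matrix $Z(t)=\int_0^t(\mathcal A-A)$ is tridiagonal, annihilates $\mathbf 1$, and has entries $O(h)$. Thus $|Zx|\le Ch|z|$, and similarly $|Ax|\le C|z|$. The variable $X=(I+Z)x$ satisfies
$$\dot X=\mathcal AX+(ZA-\mathcal AZ)x+(I+Z)f.$$
On every finite horizon, it follows that $(1-Ch)\|z\|\le CG(h\|z\|+\|f\|)$. Choose $h$ comparable to a sufficiently small multiple of $1/G$. ∎

We obtain directed gains on the ring of $N=2n$ nodes from a moving coordinate. Think of $\xi(t,\mu)$ as the position of a material point $\mu$, and of $m=1/\xi'>0$ as the density. Primes denote derivatives in $\mu$. A second function $\Psi(t,\mu)$ records the accumulated diffusion.

We call $(\xi,\Psi)$ a *$\delta$-pair* if $\xi-\mu$ is odd, $\Psi-\mu^2/2$ is even, both are $N$-periodic in $\mu$, and
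$$|\xi_t|\le\delta,\qquad |m'|\le\delta,\qquad |\Psi''-1|\le\delta,\qquad |\Psi_t/m^2-1|\le\delta. \tag{8}$$
Both functions are required to be continuous, and smooth on each of a locally finite family of closed time intervals covering $\mathbb R$. From now on, $\delta$ is below a small absolute constant.

Define $\mu_i(t)$ by $\xi(t,\mu_i)=i$, and put
$$m_i=\mu_i-\mu_{i-1},\qquad \varphi_i=\frac{\Psi(t,\mu_i)-\Psi(t,\mu_{i-1})}{m_i},\qquad \rho_i=\varphi_{i+1}-\varphi_i.$$
With $\Psi_t$ and $\Psi'$ evaluated at $(t,\mu_i)$, set
$$a_i=\frac{\Psi_t+(\Psi'-\varphi_i)\dot\mu_i}{m_i\rho_i},\qquad b_i=\frac{\Psi_t+(\Psi'-\varphi_{i+1})\dot\mu_i}{m_{i+1}\rho_i}. \tag{9}$$

**Lemma 3.** *The gains (9) are $1+O(\delta)$. For these gains, $\varphi$ is a free solution and $\mu$ is a dual solution. Restricting the gains to the path on $\{1,\dots,n\}$ does not increase $G(a,b)$.*

*Proof.* Since $d\ln m/d\xi=m'$, the density varies by a factor $1+O(\delta)$ over neighboring cells $[\mu_{i-1},\mu_i]$. Thus $m_i$, $m_{i+1}$, and $\rho_i$ all equal $(1+O(\delta))\,m(t,\mu_i)$. Moreover, $\dot\mu_i=-m\xi_t$ and $\varphi_i\le\Psi'(t,\mu_i)\le\varphi_{i+1}$. The first assertion follows from (8).

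Subtracting the numerators in (9) gives $\dot\mu_i=a_im_i-b_im_{i+1}$. Differentiating $m_i\varphi_i$ gives $\dot\varphi_i=a_i\rho_i-b_{i-1}\rho_{i-1}$.

Finally, parity gives $a_{-i}=b_i$. An input on the path, extended by $f_{1-i}=f_i$, therefore produces a symmetric ring solution. This solution has $z_0=z_n=0$ and restricts to the solution on the path. ∎

For $s\ne t$, define
$$p(t,s)=\sup_\mu\frac{m(t,\mu)}{|\Psi(t,\mu)-\Psi(s,\mu)|^{1/2}}.$$
For $s<t$, let $\Phi(t,s)$ be the map $x(s)\mapsto z(t)$ along free solutions on the ring.

**Lemma 4.** *Along free solutions, $\sum_iz_i^2/\rho_i$ is nonincreasing. Moreover,*
$$|\Phi(t,s)|^2\lesssim p(t,s)\,p(s,t).$$

*Proof.* Both $z$ and $\rho$ evolve under $\mathcal L^T$. Hence $q_i=z_i^2/\rho_i$ satisfies
$$\dot q_i=(\mathcal L^Tq)_i-\sum_{j\ne i}\mathcal L_{ji}\rho_j\Big(\frac{z_j}{\rho_j}-\frac{z_i}{\rho_i}\Big)^2\le(\mathcal L^Tq)_i. \tag{10}$$
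Summation proves the first assertion.

For $\tau\in[s,t]$, put $h_i(\tau)=\Psi(\tau,\mu_i(\tau))-\Psi(s,\mu_i(\tau))\ge0$. In the Taylor expansion of $\dot h+\mathcal Lh$, the first-order spatial terms cancel because $\dot\mu+\mathcal L\mu=0$. By (8), $(\dot h+\mathcal Lh)_i\lesssim m_i^2$. Combining (10) with (5) for $y=\mu$ gives
$$\frac d{d\tau}\sum_ih_iq_i\lesssim\sum_im_iz_i^2\lesssim-\frac d{d\tau}\sum_im_ix_i^2.$$
Since $h(s)=0$, we conclude that
$$\sum_i\frac{h_i(t)z_i(t)^2}{m_i(t)}\lesssim\sum_im_i(s)x_i(s)^2. \tag{11}$$

For the dual estimate, let $\Psi^*(\tau,\varphi)=\sup_\mu\{\varphi\mu-\Psi(\tau,\mu)\}$ and
$$h_i^*(\tau)=\Psi^*(\tau,\varphi_i(\tau))-\Psi^*(t,\varphi_i(\tau))\ge0.$$
The maximizer $\nu_i(\tau)$ for $\Psi^*(\tau,\varphi_i)$ lies in $[\mu_{i-1},\mu_i]$. We have $\Psi^*_\tau(\tau,\varphi_i)=-\Psi_t(\tau,\nu_i)$, and $\Psi^*_{\varphi\varphi}=1+O(\delta)$ everywhere. Since $\dot\varphi=\mathcal A\varphi$, Taylor's formula gives $(-\dot h^*+\mathcal Ah^*)_i\lesssim m_i^2$.

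Let $y$ be a dual solution on the ring. The computation (10) applies to $\eta_i^2/m_i$ in reversed time, with $\mathcal A$ in place of $\mathcal L$. Combining it with (6) for $x=\varphi$, and using $h^*(t)=0$, yields
$$\sum_i\frac{h_i^*(s)\eta_i(s)^2}{m_i(s)}\lesssim\sum_im_i(t)y_i(t)^2. \tag{12}$$

Put $H=\Psi(t,\cdot)-\Psi(s,\cdot)$. By (1), $\sqrt H$ is $\tfrac12$-Lipschitz. With $\nu_i=\nu_i(s)$, the strong convexity of $\Psi(s,\cdot)$ then gives
$$h_i^*(s)\ge\inf_\mu\big\{H(\mu)+\tfrac14(\mu-\nu_i)^2\big\}\ge\tfrac12H(\nu_i).$$

Conservation of $y^Tz$ shows that $\Phi(t,s)^Ty(t)=-\eta(s)$. Define
$$X=\operatorname{diag}(m_i(t))^{-1/2}\,\Phi(t,s)\,\operatorname{diag}(m_i(s))^{-1/2},$$
and let $S_1=\operatorname{diag}\sqrt{h_i(t)}$ and $S_2=\operatorname{diag}\sqrt{h_i^*(s)}$. Inequalities (11) and (12) say that $|S_1X|\lesssim1$ and $|XS_2|\lesssim1$. By (2),
$$|\Phi(t,s)|^2\lesssim\max_i\frac{m_i(t)}{\sqrt{h_i(t)}}\;\max_i\frac{m_i(s)}{\sqrt{h_i^*(s)}}\lesssim p(t,s)\,p(s,t).\qquad∎$$

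## 5. MULTISCALE SCHEDULE EXAMPLE

Diffusion accumulates at rate $m^2$, whereas the numerator of $p$ contains only $m$. We exploit this by compressing the coordinate briefly and strongly, at every length scale.

### 5.1. Construction

Let $K$ exceed a sufficiently large absolute constant, and put $L=\ln N$. The implied constants below do not depend on $K$. Assume that $N\ge4\pi K^4L^5$. Choose an integer $J\ge1$, a real number $\Lambda$, and a power of two $R$ such that
$$N=2\pi\Lambda2^J,\qquad K^4L^5\le\Lambda<2K^4L^5,\qquad KL^2\le R<2KL^2.$$
Set $B=K\Lambda$, $P=KLB$, and $\ell_j=2^j\Lambda$. Then
$$J\le2L,\qquad LP\le RB\le2LP,\qquad \sqrt P/\Lambda\le1/(KL^2). \tag{13}$$

For $1\le j\le J$, define the even, $2\pi$-periodic profile
$$r_j(\zeta)=c_j\Big(1+\frac{4^j}{1+16^{\,j\cos\zeta}}\Big)^{-1/2},$$
where $c_j$ makes its mean equal to one. The expression in parentheses is at most two when $\cos\zeta\ge1/2$, so $1\le c_j<5$. Consequently,
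$$2^{-j-1}\le r_j\le5,\qquad |\partial_\zeta r_j|\lesssim Lr_j,\qquad |\partial_\zeta^2r_j|\lesssim L^2r_j.$$
The profile is chosen so that the following sum does not depend on $\zeta$:
$$e_j:=P\big(r_j(\zeta)^{-2}+r_j(\zeta+\pi)^{-2}\big)=\frac{P(2+4^j)}{c_j^2}\asymp P4^j. \tag{14}$$

**Pulses.** A *pulse of order $j$* starts and ends at a given background $\bar\xi(\mu)$, whose density is $\bar m$. It consists of two consecutive *strokes*, the first with $r=r_j$ and the second with $r=r_j(\cdot+\pi)$.

In a stroke, a parameter $u$ moves from $-2^j$ to $2^j$ at speed $1/B$, and
$$\xi=\bar\xi+(1-\theta)\,\ell_j\int_0^\zeta(r-1),\qquad \theta=2^{-j}|u|,\qquad \zeta=\bar\xi/\ell_j.$$
The motion of $u$ is interrupted in two ways:

- At $u=0$, the coordinate is *held* fixed for time $P$.
- At each odd multiple of $R2^i$ in $(-2^j,2^j)$, with $i\ge1$, a pulse of order $i$ is executed with the current coordinate as its background. We call it a *child*.

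Children have smaller order, so the recursion is finite.

Outside the children, the density is $m=\bar mk$, where
$$k(u,\zeta)=\frac1{\theta+(1-\theta)r}\asymp\frac1{\theta+r}.$$
It follows that
$$k\lesssim\frac{2^j}{1+|u|},\qquad |k_\zeta|\lesssim Lk,\qquad |k_{\zeta\zeta}|\lesssim L^2k, \tag{15}$$
and
$$k(\tilde u,\zeta)\gtrsim k(u,\zeta)\quad\text{whenever }|\tilde u|\le2|u|. \tag{16}$$

**The base sweep.** At the top level, $u$ moves from $0$ to $R2^{J+1}$ at speed $1/B$, with $\xi=\mu$ and $\bar m=k=1$. A child of order $i$ is executed at each odd multiple of $R2^i$, for $1\le i\le J$. There is no hold. This sweep starts at time zero and is repeated with period $T$, its duration.

Every step preserves the required parity and spatial periodicity of $\xi$.

**Lemma 5.** *We have $|\xi_t|\lesssim1/K$ and $|m'|\lesssim1/K$. Every pulse of order $j$ satisfies*
$$|\bar m'|\le1/\ell_j,\qquad \int_{\rm pulse}\sup_\mu\frac m{\bar m}\,dt\lesssim P2^j.$$

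*Proof.* Only one parameter $u$ moves at a time, so $|\xi_t|\lesssim\ell_j/(2^jB)=1/K$.

The bound on $\bar m'$ is trivial for children of the base sweep. If it holds for a pulse, then outside that pulse's children,
$$|m'|=|\bar m'k+k_\zeta/\ell_j|\lesssim\frac L{\Lambda(1+|u|)}.$$
This is $O(1/K)$. At a child of order $i$ we have $|u|\ge R2^i$, so it is at most $1/\ell_i$. The bound on $\bar m'$ thus passes to the children.

For the integral, suppose that $C_0P2^i$ is a valid bound for all orders $i<j$. By (15), motion and holds contribute $O((BL+P)2^j)=O(P2^j)$. The children contribute at most a constant times
$$\sum_{i<j}\ \sum_{1\le q\le2^j}\frac{2^j}{qR2^i}\,C_0P2^i\lesssim\frac{L^2}R\,C_0P2^j\le\frac{C_0}KP2^j.$$
The induction closes with an absolute $C_0$ when $K$ is large. ∎

Write $m_*(t)=\sup_\mu m(t,\mu)$. A base sweep has $2^{J-i}$ children of order $i$, so Lemma 5 gives
$$\int_0^Tm_*\,dt\lesssim LP2^J. \tag{17}$$

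**Lemma 6.** *There is a function $\Psi$ such that $(\xi,\Psi)$ is an $O(1/K)$-pair and $\Psi$ increases by at least $e_j\bar m^2/2$ over each pulse of order $j$. At multiples of $T$, the function $\Psi-\mu^2/2$ is independent of $\mu$. Also, $\Psi(t+T,\cdot)=\Psi(t,\cdot)+\Theta$ for a constant $\Theta\gtrsim P4^J$.*

*Proof.* Outside the children of the base sweeps, set $\Psi=\mu^2/2+c(t)$. Let $c$ grow at unit rate during motion, and by $e_j$ across each child of order $j$.

We fill in the pulses from the outside inward. Put $\beta=C_1/(KL)$, with $C_1$ a large absolute constant. Consider a pulse $[t_0,t_1]$ of order $j$ that is nested inside $d$ other pulses. Suppose that $\Psi$ is defined at its endpoints, and that $\Delta=\Psi(t_1)-\Psi(t_0)$ satisfies
$$1-d\beta\le\frac\Delta{e_j\bar m^2}\le1,\qquad |\Psi''-1|\le d\beta\ \text{ at }t_0,t_1. \tag{18}$$
This holds for $d=0$. Since $d+1\le J\le 2L$, we always have $(d+1)\beta\le2C_1/K\le1/2$.

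For $t$ not interior to a child, let $S(t,\zeta)$ be the integral of $k^2$ over the motion and holds of this pulse up to time $t$, plus $e_ik^2$ for each completed child of order $i$. By (14), the two holds contribute exactly $e_j$ to $S(t_1,\zeta)$. By (15), the remaining terms satisfy
$$0\le S(t_1,\zeta)-e_j\lesssim B4^j+\sum_{i<j}\sum_{q\ge1}P4^i\Big(\frac{2^j}{qR2^i}\Big)^2\lesssim\frac{e_j}{KL}.$$

Define
$$F=\frac{S(t,\zeta)}{S(t_1,\zeta)}\in[0,1],\qquad \Psi(t)=\Psi(t_0)+F\Delta.$$
The ratio $\varrho=\Delta/(\bar m^2S(t_1,\zeta))$ lies in $[1-(d+1)\beta,1]$. During motion and holds, $\Psi_t=\varrho m^2$. Across a child of order $i$, the increment of $\Psi$ is $\varrho e_i(\bar mk)^2$, and $\bar mk$ is that child's background density.

It remains to bound $\Psi''$. Since $S$ is a nonnegative combination of functions $k^2$, (15) gives $|F_\zeta|\lesssim L$ and $|F_{\zeta\zeta}|\lesssim L^2$. We have $\zeta'=1/(\ell_j\bar m)$, and Lemma 5 gives $|\zeta''|\le(\ell_j\bar m)^{-2}$. By (18) and (1), $|\Delta'|\le\sqrt{2\Delta}\lesssim\sqrt P\,2^j\bar m$. Therefore
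$$|2F'\Delta'+F''\Delta|\lesssim\frac{L\sqrt P}\Lambda+\frac{L^2P}{\Lambda^2}\lesssim\frac1{KL}.$$
The other terms of $\Psi''(t)$ form the convex combination $(1-F)\Psi''(t_0)+F\Psi''(t_1)$. Hence $|\Psi''(t)-1|\le(d+1)\beta$, and (18) holds for every child.

The recursion preserves parity and periodicity. Finally, $\Theta\ge e_J$. ∎

### 5.2. Performance

**Lemma 7.** *For every time $s$ and every integer $Q\ge1$,*
$$\int_{|t-s|\le3QT}p(t,s)\,dt\lesssim L^3\sqrt P+L\sqrt{PQ}.$$

*Proof.* We treat $t>s$. Reversing time only exchanges the two strokes of each pulse and preserves the lower bounds on increments of $\Psi$, so the case $t<s$ is identical. We repeatedly use that $p(t,s)\le p(t,\tilde s)$ for $s\le\tilde s<t$.

*Step 1: one stroke or base sweep.* Suppose that $s$ lies in a stroke or base sweep, but not in the interior of one of its children. Let $u_0$ be the parameter at time $s$. Call a subsequent child of order $i$, located at $u$, *early* if $u-u_0<R2^i$. There is at most one early child of each order. We show that the remainder of the stroke or sweep, with early children omitted, contributes $O(L^2\sqrt P)$.

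Consider a later time $t$ that is not interior to a child. Let $u$ be its parameter, and put $v=\min\{u-u_0,|u|\}$. We claim that
$$\Psi(t)-\Psi(s)\gtrsim\bar m^2k(u,\zeta)^2\Big(Bv+\frac{Pv^2}{R^2}\Big). \tag{19}$$
Inequality (16) applies throughout $(u-v,u)$, so motion through this interval supplies the term $Bv$. If $v\le8R$, this term dominates by (13). Otherwise, choose $i\ge1$ with $R2^{i+2}<v\le R2^{i+3}$. The interval then contains a child of order $i$, which supplies the second term by Lemma 6.

During motion, $dt=B\,du$. By (19), motion contributes at most a constant times
$$\int_0^R\sqrt{B/v}\,dv+\int_R^{R2^{J+1}}\frac{RB}{\sqrt P\,v}\,dv\lesssim L^2\sqrt P.$$
During a hold, $m$ is constant in time and $\Psi_t\ge m^2/2$. The hold therefore contributes $O(\sqrt P)$.

By (19) and Lemma 5, a child of order $i$ that is not early contributes at most a constant times
$$\sqrt P\,R2^i\Big(\frac1{u-u_0}+\frac1{|u|}\Big).$$
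Both denominators are at least $R2^i$, and children of order $i$ are $R2^{i+1}$ apart. Their total is therefore $O(L\sqrt P)$. Summing over $i$ completes this step.

*Step 2: a complete pulse.* At the start of a stroke or base sweep, $u_0$ is a multiple of $R2^i$ for every order $i$ that occurs, and no child is located at $u_0$. Thus no child is early. A complete stroke, pulse, or base sweep lying after $s$ consequently contributes $O(L^2\sqrt P)$.

*Step 3: an arbitrary starting time.* At most $J$ nested pulses contain $s$ in their interior. Apply Step 1 to the innermost stroke or sweep, starting at $s$. Then apply it to each enclosing stroke, and finally to the base sweep, starting at the end of the child containing $s$. Any remaining second strokes are covered by Step 2.

When we start at the end of a child of order $i$, the parameter $u_0$ is a multiple of $R2^i$. Every early child at that level therefore has order greater than $i$. Early children at deeper levels have order less than $i$. Hence all the early children encountered have distinct orders, and there are at most $J$ of them. Each is covered by Step 2. The contribution up to the end of the current base sweep is thus $O(L^3\sqrt P)$.

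*Step 4: later sweeps.* The next base sweep is covered by Step 2. In the $q$th later sweep, with $q\ge2$, we have $\Psi(t)-\Psi(s)\ge(q-1)\Theta$. By (17), this sweep contributes $O(L\sqrt{P/(q-1)})$. Summing over $q\le3Q$ finishes the proof. ∎

**Theorem 2.** *For every $n\ge2$, the path of $n$ agents admits a periodic, piecewise constant schedule with*
$$\gamma(E,W)\le C\ln^6n.$$
*Its switching instants are at least $c/\ln^6n$ apart. The constants $c,C>0$ depend only on the data.*

*Proof.* Choose $K$, depending only on the data, so that the gains (9) lie in the range required by Lemma 2. By Lemmas 2 and 3, it suffices to prove $G(a,b)\lesssim K^4L^6$ on the ring. If $N<4\pi K^4L^5$, we instead use $a_i=b_i=1$, whose gain on the path is $\lambda_2^{-1/2}\le n\lesssim K^4L^5$.

Put $Q=\lceil C_2N^2/\Theta\rceil$ and $T_*=QT$, where $C_2$ is a large absolute constant. Then $Q\lesssim\Lambda^2/P$.

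At multiples of $T_*$, we have $m=1$ and $\rho_i=1$. After subtracting the mean of a free solution at such a time, $|x|\le N|z|$. By Lemma 4, $|z|$ is at least halved between consecutive multiples of $T_*$, provided that $C_2$ is large.

Suppose that $t-s>3T_*$. Let $s_1$ be the first multiple of $T_*$ with $s_1\ge s+T_*$, and let $t_1$ be the last multiple with $t_1\le t$. The two assertions of Lemma 4 give
$$|z(t)|^2\lesssim m_*(t)|z(t_1)|^2,\qquad |\Phi(s_1,s)|^2\lesssim m_*(s)/N^2.$$
Together with the contraction between $s_1$ and $t_1$, these imply
$$|\Phi(t,s)|\lesssim2^{-(t-s)/T_*}\,\frac{\sqrt{m_*(t)m_*(s)}}N.$$

Define $\tilde p(t,s)=p(t,s)$ for $|t-s|\le3T_*$, and $\tilde p(t,s)=2^{-|t-s|/T_*}m_*(t)/N$ otherwise. Then $|\Phi(t,s)|^2\lesssim\tilde p(t,s)\tilde p(s,t)$ for all $s<t$. By Lemma 7, (17), and (13),
$$\sup_s\int_{\mathbb R}\tilde p(t,s)\,dt\lesssim L^3\sqrt P+L\sqrt{PQ}+\frac{QLP2^J}N\lesssim L\Lambda.$$

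The forced response is $z(t)=\int_0^t\Phi(t,s)f(s)\,ds$. By Cauchy–Schwarz,
$$|z(t)|^2\lesssim\int_0^t\tilde p(s,t)\,ds\,\int_0^t\tilde p(t,s)|f(s)|^2\,ds.$$
Integrating over $t$ gives $\|z\|\lesssim L\Lambda\|f\|$. Since $L\Lambda<2K^4L^6$, the proof is complete. ∎

## 6. CONCLUSION

On paths, joint periodic scheduling improves the constant optimum of [1] from $\Theta(n)$ to $(\ln n)^{\Theta(1)}$, within the same parameter bounds. Both the time scales and the weights must vary to obtain any improvement, and no choice of schedules keeps the gain bounded as $n$ grows.

The exact logarithmic exponent, which lies between one and six, is left open, as is the extension to other graphs. The schedule is open loop and requires a common clock, the network size, and each agent's position in the path. Its constants are very large, so Theorem 2 establishes a scaling law and gives no guarantee of improvement at moderate network sizes.
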